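# Smooth backfitting for arbitrarily dependent predictors of various natures: a sharp bandwidth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local constant smooth backfitting estimator for a Hilbertian response with continuous and discrete predictors can be computed under conditions on each predictor separately, but its statistical theory rests on their joint law. We ask whether marginal conditions also make it accurate. Suppose that the marginal densities are bounded away from zero and infinity, that all smoothing parameters are nonrandom, positive and tend to zero, and that the bandwidths satisfy $nh_j/\log n\to\infty$. We show that the estimator is $L^2$-consistent under every form of dependence if and only if $\liminf nh_2^2>0$, where $h_2$ is the second smallest bandwidth. With at least two continuous predictors and Hölder components of order $s\le1$, its best worst-case squared error is of order $n^{-2s/(2s+1)}$ for $s\ge1/2$, but only $n^{-s}$ for $s<1/2$. If two predictors are continuous and the marginals are unrestricted, no nonrandom bandwidths tending to zero make it universally consistent. Adding a small uniform weight to each kernel and smoothing the fit once more gives a universally consistent estimator of the additive model, with the univariate rate for all $s\le1$ under every design.

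**MSC2020 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Additive model, smooth backfitting, concurvity, Hilbertian response, mixed predictor, universal consistency.

## 1. Introduction

Predictors in observational data are often strongly dependent. Two continuous measurements may lie close to a curve, a discrete variable may be a coarsened version of a continuous one, and many combinations of levels may never occur. The components of an additive model may then be unidentifiable, a situation known as concurvity [4]. Their sum remains well defined, and it is the sum that is used for prediction.

Smooth backfitting (SBF) was introduced in [12] and extended to Hilbertian responses in [10]. The asymptotic theory of SBF known to us assumes that the predictors have bounded densities, at least in pairs. For instance, [9] requires positive one-dimensional and continuous two-dimensional densities. The recent minimax theory for dependent designs in [6] assumes a joint density bounded away from zero and infinity. Some other methods need no such assumption. The full-dimensional Nadaraya–Watson estimator is universally consistent [5], and truncated additive spline estimators attain the univariate rate, up to a logarithm, under any design on a cube [8, Chapter 22].

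Our starting point is the work of Jeon, Park and Van Keilegom [11], who developed SBF for predictors in general measure spaces and specialized it to continuous, nominal and ordinal predictors. They proved that the estimator exists and that its algorithm converges under their condition (S\*), which concerns one predictor at a time. Their error rates, however, require a joint density bounded away from zero and infinity. This leaves a natural question: *if every predictor is well behaved on its own, is the estimator accurate whatever the dependence between them?*

Let $\mathbb H\ne\{0\}$ be a separable Hilbert space, whose operations we write in the ordinary way. We observe $n$ independent copies of $(W,Y)$, where $W=(W_1,\dots,W_d)$, $d$ is fixed, and

$$
Y=m(W)+\epsilon,\qquad m(w)=\sum_{j=1}^d m_j(w_j),\qquad \mathrm E(\epsilon\mid W)=0. \tag{1.1}
$$

The $\mathbb H$-valued variables $\epsilon$ and $m_j(W_j)$ are square integrable. We measure the error of the SBF estimator $\hat m$ by $R_n=\int\|\hat m-m\|^2\,dP$, where $P$ is the law of $W$.

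First, we answer the question. Under the usual one-dimensional conditions on the marginals and the smoothing parameters, $\hat m$ is consistent for all joint laws exactly when $\liminf nh_2^2>0$, where $h_2$ is the second smallest bandwidth (Theorem 2). The threshold does not depend on the number of predictors, and discrete predictors do not enter it. Below the threshold, $R_n$ can diverge along a subsequence even with uniform continuous marginals, continuous components and no noise.

Second, we determine the cost of dependence when at least two predictors are continuous. For Hölder components of order $s\le1$, the univariate rate is attainable uniformly over these joint laws if and only if $s\ge1/2$ (Corollary 2). If the marginals are also arbitrary, the estimator fails to be universally consistent for every nonrandom bandwidth sequence tending to zero (Theorem 4).

Third, we remove both defects by treating every predictor as slightly nominal, that is, by mixing its kernel with a uniform weight as in [1]. The resulting estimator satisfies a finite-sample risk bound for general predictors with no assumption on the design (Theorem 1).

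Several ideas in the proofs come from elsewhere. The projection view of SBF is from [12], and the link between perturbing the predictors and penalizing roughness is familiar from [3]. Rare points of high leverage are a known source of failure for least squares [8, 17]. Here we show how the smoothing itself creates an error for such points to expose. We also use a chaining argument from [7, 16] and a theorem on weighted projections from [14]. The leave-one-out proof of Theorem 1 is modelled on the analysis of ridge regression in [13].

Section 2 describes the estimators. Section 3 treats general predictors, and Section 4 gives the main results for mixed predictors. All proofs are in the Appendix.

## 2. Methodology for general predictors

### 2.1. General setting

Let $W_j$ take values in a probability space $(\mathcal Z_j,\mathscr A_j,\nu_j)$, and put $\nu=\bigotimes_j\nu_j$. We do not assume that $P$ has a density with respect to $\nu$. Let $K_j:\mathcal Z_j^2\to[0,N_j]$ be measurable kernels, which may depend on $n$, with $\int K_j(z,w)\,d\nu_j(z)=1$ for all $w$. Put $N=\sum_jN_j$ and $K(z,w)=\prod_jK_j(z_j,w_j)$. Define

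$$
Kf(w)=\int f(z)K(z,w)\,d\nu(z),\qquad |f|_w^2=\int\|f(z)\|^2K(z,w)\,d\nu(z),\qquad \hat Q(f)=\frac1n\sum_{i=1}^n|f|_{W_i}^2,
$$

and define $K_jf_j$ likewise. We write $\langle\cdot,\cdot\rangle_w$ for the inner product of $|\cdot|_w$. The $L^2$ norms under $P$ and under the empirical law are $\|\cdot\|_P$ and $\|\cdot\|_n$.

Let $\mathcal S$ be the space of maps $f(z)=\sum_jf_j(z_j)$ with $\hat Q(f_j)<\infty$ for all $j$. The kernel-based estimator of [11], characterized by their equation (3.3), is

$$
\hat m\in\arg\min_{f\in\mathcal S}\ \sum_{i=1}^n|Y_i-f|_{W_i}^2. \tag{2.1}
$$

Since $K$ is a product kernel, for $y\in\mathbb H$ and additive $f$ we have

$$
|y-f|_w^2=\|y-Kf(w)\|^2+\sum_jV_j(f_j;w_j), \tag{2.2}
$$

where $V_j(f_j;w_j)=\int\|f_j(z)-K_jf_j(w_j)\|^2K_j(z,w_j)\,d\nu_j(z)$.

By (2.2), the criterion depends on $f_j$ only through the $n$ values $K_jf_j(W_{ij})$ and, increasingly, through $\hat Q(f_j)$. One may also restrict the values of $f_j$ to the span of the $Y_i$. The problem is then finite-dimensional, so a minimizer exists. Our results hold for any measurable choice of minimizer.

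### 2.2. A modified estimator

Suppose that $N\le n$, and set

$$
K_j^\tau=(1-\tau)K_j+\tau,\qquad \tau=N/n. \tag{2.3}
$$

For a point-mass kernel on a finite set, this gives the nominal kernel of [1]. Let $\hat m^\tau$ be the estimator (2.1) based on the kernels (2.3), and put $\tilde m=K^\tau\hat m^\tau$. This estimator is additive, is linear in the responses and has no new tuning parameter. Its density estimator is bounded above and below, so the algorithm of [11] converges to $\hat m^\tau$ for every dataset, by their Theorem 2.

## 3. Theory for general predictors

### 3.1. Error at the design points

Write $\sigma^2(w)=\mathrm E(\|\epsilon\|^2\mid W=w)$. For an additive map $f$ with bounded components, define the approximation and variance terms

$$
\beta(f)=\mathrm E\,|m(W)-f|_W^2,\qquad v_n=\inf_{M>0}\Big\{\frac{4MN}n+\mathrm E\big[\sigma^2(W)I(\sigma^2(W)>M)\big]\Big\}.
$$

Note that $v_n\to0$ whenever $N/n\to0$.

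**Proposition 1.** *Under (1.1), both $\mathrm E\,\hat Q(\hat m-f)$ and $\mathrm E\,n^{-1}\sum_i|m(W_i)-\hat m|_{W_i}^2$ are at most $\beta(f)+v_n$.*

Thus dependence does no harm near the observed design points. Any failure must occur at new ones.

### 3.2. A distribution-free bound

**Theorem 1.** *Assume (1.1) and $N\le n$. Then, for every additive $f$ with bounded components,*

$$
\mathrm E\|\tilde m-m\|_P^2\le100\Big\{\beta(f)+v_n+\frac{2dN}n\big(\|m\|_P^2+\sup_z\|f(z)\|^2\big)\Big\}.
$$

**Corollary 1.** *Let the $\mathcal Z_j$ be compact metric spaces with their Borel $\sigma$-fields. Suppose that $N/n\to0$ and that $\sup_w\int\operatorname{dist}(z,w)^2K_j(z,w)\,d\nu_j(z)\to0$ for all $j$. Then $\mathrm E\|\tilde m-m\|_P^2\to0$ for every law satisfying (1.1).*

## 4. Theory for mixed predictors

### 4.1. Kernels and marginal conditions

Now let $W=(X_1,\dots,X_{d_x},U_1,\dots,U_{d_u})$ with $d_x\ge1$ and $d_u\ge0$. Each $X_j$ takes values in $[0,1]$. Each $U_j$, nominal or ordinal, takes values in a fixed finite set $\mathcal U_j$, and we put $\mathcal U=\prod_j\mathcal U_j$. All $\nu_j$ are uniform. For $X_j$ we use the normalized kernel

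$$
K_j(z,x)=\mathcal K\Big(\frac{z-x}{h_j}\Big)\Big/\int_0^1\mathcal K\Big(\frac{t-x}{h_j}\Big)dt .
$$

All smoothing parameters are nonrandom. For each $n$ we label the continuous predictors so that $h_1\le h_2\le\dots\le h_{d_x}$. Terms containing $1/h_2$ are read as zero when $d_x=1$.

**Condition (K).**

- **(K1)** $\mathcal K:\mathbb R\to[0,\infty)$ is Lipschitz, vanishes outside $[-1,1]$ and is positive on $[-1/2,1/2]$. All $h_j$ tend to zero.
- **(K2)** Each discrete kernel gives positive weight to every level, and total weight at most $\lambda$ to the levels other than the observed one, where $\lambda\to0$.
- **(K3)** $nh_1/\log n\to\infty$.

**Condition (M).** Each $X_j$ has a density with values in $[c_0,1/c_0]$, and each level of each $U_j$ has probability at least $c_0$. Here $c_0\in(0,1/(2|\mathcal U|)]$ is fixed.

Both discrete kernels of [11] satisfy (K2) when their parameters are positive and tend to zero. Conditions (K) and (M) concern one predictor at a time, and they imply (S\*) of [11] with probability tending to one. The joint law may be singular. In this setting $N=O(1/h_1)$.

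### 4.2. Consistency

**Theorem 2.** *Assume (K). Then $R_n\to0$ in probability for every law satisfying (1.1) and (M) if and only if $d_x=1$ or*

$$
\liminf_{n\to\infty}nh_2^2>0. \tag{4.1}
$$

*If $d_x\ge2$ and (4.1) fails, there is such a law for which $R_n\to\infty$ in probability along a subsequence. It can be chosen so that $W$ has a density, every $X_j$ is uniform, the components are continuous and $\epsilon=0$.*

Condition (B4) of [11] requires $nh_jh_k/\log n\to\infty$ for $j\ne k$, which implies (4.1). For those bandwidths, consistency therefore needs no assumption on the joint density. The product $h_jh_k$ is not the critical quantity, however: $h_1=n^{-9/10}$ and $h_2=n^{-1/2}$ satisfy (4.1).

The mechanism is as follows. Suppose that $m_2$ oscillates with amplitude $b$ on a scale somewhat finer than $h_2$. Suppose also that $X_1-X_2$ is of order $h_2$ and has the sign of this oscillation. The estimator cannot follow the oscillation through $X_2$ alone, but it can imitate it by a multiple of $b(x_1-x_2)/h_2$. Its components then have size $b/h_2$ and nearly cancel on the sample. They do not cancel on a set of probability about $1/n$ that the sample misses, and this set contributes $b^2/(nh_2^2)$ to $R_n$.

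### 4.3. Rates of convergence

For $0<s\le1$, let $\mathcal P_s^*$ be the class of laws satisfying (1.1) such that $\sigma^2\le1$, all components are bounded in norm by one, and $\|m_j(x)-m_j(x')\|\le|x-x'|^s$ for $j\le d_x$. Let $\mathcal P_s$ be the subclass satisfying (M).

**Theorem 3.** *Assume (K) and let $0<s\le1$.*

*(i) Uniformly over $\mathcal P_s$,*

$$
R_n=O_p\Big(\Big(1+\frac1{nh_2^2}\Big)\Big(h_{d_x}^{2s}+\frac1{nh_1}+\lambda\Big)\Big).
$$

*(ii) Let $d_x\ge2$. For every $\delta\in(0,1)$ there are $c>0$ and a sequence of laws in $\mathcal P_s$, with $\epsilon=0$ and uniform $X_j$, under which*

$$
\liminf_{n\to\infty}\Pr\Big(R_n\ge c\Big(1+\frac1{nh_2^2}\Big)h_2^{2s}\Big)\ge1-\delta .
$$

The two bounds match when the bandwidths have a common order $h\gtrsim n^{-1/(2s+1)}$ and $\lambda=O(h^{2s})$.

**Corollary 2.** *Let $d_x\ge2$. Among smoothing parameters satisfying (K), the best rate in probability that $R_n$ attains uniformly over $\mathcal P_s$ is*

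$$
n^{-s}\quad\text{if }0<s\le1/2,\qquad n^{-2s/(2s+1)}\quad\text{if }1/2\le s\le1 .
$$

For $s<1/4$, the usual choice $h_j=n^{-1/(2s+1)}$ even makes the lower bound in Theorem 3 diverge, at the rate $n^{(1-4s)/(2s+1)}$.

**Remark 1.** For missing or censored data, [11] uses a synthetic response with the same conditional mean, and this response has to be estimated. Let $Y_i$ denote the synthetic responses and $\hat Y_i$ their estimates, and suppose that $n^{-1}\sum_i\|\hat Y_i-Y_i\|^2=O_p(a_n^2)$. For the estimator computed from the $\hat Y_i$, the sufficiency part of Theorem 2 holds if $a_n\to0$. If the bound on the $\hat Y_i$ is uniform over the class, Theorem 3(i) holds with $a_n^2$ added to the second factor.

### 4.4. Arbitrary marginals

**Theorem 4.** *Assume (K1), (K2) and $d_x\ge2$. There is a law satisfying (1.1), with $\epsilon=0$ and with a density for $W$, such that $R_n\to\infty$ in probability along a subsequence.*

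Thus SBF lacks the universal consistency of the full-dimensional kernel estimator, even when the additive model is correct. The modified estimator has neither this defect nor the one in Corollary 2.

**Corollary 3.** *Assume (K1), (K2) and $nh_1\to\infty$. Then $\mathrm E\|\tilde m-m\|_P^2\to0$ for every law satisfying (1.1). If $0<s\le1$, $h_j\asymp n^{-1/(2s+1)}$ and $\lambda=O(n^{-2s/(2s+1)})$, then*

$$
\sup_{\mathcal P_s^*}\mathrm E\|\tilde m-m\|_P^2=O(n^{-2s/(2s+1)}).
$$

## 5. Conclusion and discussion

Marginal conditions are enough to compute the SBF estimator. For consistency under arbitrary dependence they must be supplemented by exactly one further condition, (4.1). This condition is harmless for Hölder components of order between $1/2$ and $1$, and costs a power of $n$ for rougher ones. The modification in Section 2.2 removes both (4.1) and the conditions on the marginal laws.

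Our results concern the sum of the components, the local constant estimator and nonrandom smoothing parameters. We have not determined the corresponding thresholds for local linear SBF or for vector-valued continuous predictors.

## Appendix

Constants $c,C>0$ may change from line to line. They depend only on $\mathcal K$, $d$, $|\mathcal U|$ and $c_0$ unless stated otherwise. For mixed predictors we take $n$ so large that $h_j,\lambda\le1/2$. We write $\operatorname{osc}(f)$ for the diameter of the range of $f$.

### A.1. Some lemmas

**Lemma 1.** *Assume (K1), fix $j\le d_x$ and write $h=h_j$. Let $I\subset[0,1]$ be an interval of length at least $h$. Let $\mu$ be a finite measure giving mass at least $\rho h>0$ to each subinterval of $I$ of length $h/4$. Let $I'$ be an interval such that $[x-h,x+h]\cap[0,1]\subset I$ for all $x\in I'$. If $f:[0,1]\to\mathbb H$ satisfies $\iint\|f(z)\|^2K_j(z,x)\,dz\,d\mu(x)<\infty$, then*

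$$
\rho\int_{I'}\big(\|f-K_jf\|^2+h^2\|(K_jf)'\|^2\big)\le C\int V_j(f;x)\,d\mu(x).
$$

*Proof.* By (K1), $K_j(z,x)\ge c/h$ for $|z-x|\le h/2$. Also, $K_j$ and $h|\partial_xK_j|$ are at most $C/h$ and vanish for $|z-x|>h$. The lower bound shows that $f$ is square integrable on $I$.

Let $\mathcal D(r)$ be the integral of $\|f(z)-f(z')\|^2$ over $z,z'\in I$ with $|z-z'|\le r$. We have

$$
V_j(f;x)=\tfrac12\iint\|f(z)-f(z')\|^2K_j(z,x)K_j(z',x)\,dz\,dz'.
$$

If $z,z'\in I$ and $|z-z'|\le h/2$, any subinterval of length $h/4$ containing their midpoint lies within $h/2$ of both. Hence $\int V_j\,d\mu\ge c\rho\,\mathcal D(h/2)/h$. The triangle inequality through the midpoint gives $\mathcal D(h)\le8\mathcal D(h/2)$.

Finally, $K_jf(x)-f(x)$ and $(K_jf)'(x)$ are the integrals of $f(z)-f(x)$ against $K_j(z,x)$ and $\partial_xK_j(z,x)$, respectively. By the Cauchy–Schwarz inequality, the integral over $I'$ in the lemma is at most $C\mathcal D(h)/h$. □

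Let $\mathcal G$ be the space of real functions $G(w)=\sum_{j=2}^{d_x}G_j(x_j)+G_0(u)$, with $G_j$ absolutely continuous, for which

$$
[G]=\sum_{j=2}^{d_x}\|G_j'\|_{L^2[0,1]}+\operatorname{osc}(G_0)<\infty .
$$

The next lemma follows the argument behind Theorem 2.1 of [16].

**Lemma 2.** *Let $\xi_1,\dots,\xi_k$, $k\le n$, be independent random linear functionals on $\mathcal G$ with $|\xi_i(G)|\le\operatorname{osc}(G)$. Put $\hat a(G)=n^{-1}\sum_i\xi_i(G)^2$ and $a(G)=\mathrm E\hat a(G)$. For $T\ge1$, with probability at least $1-CT^{-1/2}$,*

$$
|\hat a(G)-a(G)|\le\tfrac12\big\{a(G)+T[G]^2/n\big\}\quad\text{for all }G\in\mathcal G .
$$

*Proof.* Let $\mathcal F=\{G:a(G)+T[G]^2/n\le1\}$ and $Z=\sup_{\mathcal F}|\hat a-a|$, which is bounded. In the seminorm $\operatorname{osc}$, the set $\{[G]\le1\}$ is bounded and has $\delta$-entropy at most $C/\delta$, by the entropy bound for Sobolev balls [2]. The entropy integral of $\mathcal F$ is therefore at most $C(n/T)^{1/2}$.

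Given the $\xi_i$, the Rademacher symmetrization of $\hat a$ is sub-Gaussian on $\mathcal F$ for the metric $2n^{-1/2}(1+Z)^{1/2}\operatorname{osc}(G-G^*)$. Symmetrization and Dudley's inequality give $\mathrm EZ\le CT^{-1/2}(1+\mathrm EZ)^{1/2}$, so $\mathrm EZ\le CT^{-1/2}$. Markov's inequality and homogeneity complete the proof. □

For the next two lemmas assume (K) and (M). Divide the range of each $X_j$ into $\lceil8/h_j\rceil$ equal cells. Let $\Omega_n$ be the event that every such cell, and every level of every $U_j$, has empirical frequency between one half and twice its probability. By Chernoff's inequality, $\Pr(\Omega_n)\to1$ uniformly over the laws satisfying (M).

For $e\in\mathcal S$, let $e_0:\mathcal U\to\mathbb H$ be the sum of its discrete components. Put $g=Ke$, $g_0=Ke_0$, and $g_j=K_je_j$ for $1\le j\le d_x$. On $\Omega_n$,

$$
\|g\|_n^2+\|e-g\|_P^2+\sum_{j=1}^{d_x}h_j^2\int_0^1\|g_j'\|^2\le C\hat Q(e). \tag{A.1}
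$$

This follows from (2.2). For the continuous components we use Lemma 1 with $I=I'=[0,1]$. For the discrete ones we use $V_j(e_j;u)\ge(1-\lambda)\|e_j(u)-K_je_j(u)\|^2$.

**Lemma 3.** *For $T\ge1$ and large $n$, with probability at least $\Pr(\Omega_n)-CT^{-1/2}$,*

$$
\|e\|_P^2\le CT\Big\{\Big(1+\frac1{nh_2^2}\Big)\hat Q(e)+\frac{\operatorname{osc}(e_0)^2}n\Big\}\quad\text{for all }e\in\mathcal S.
$$

*Proof.* Up to constants, $\operatorname{osc}(e_0)^2$ equals the quadratic form $\sum_{u,u'}\|e_0(u)-e_0(u')\|^2$. By expanding in a basis of $\mathbb H$, it suffices to treat real $e$.

Let $G=g-g_1$. By (A.1), on $\Omega_n$,

$$
[G]^2\le C\{h_2^{-2}\hat Q(e)+\operatorname{osc}(e_0)^2\}.
$$

Let $\bar g_1$ be the step function that agrees with $g_1$ at the left end of each cell of $X_1$, and put $F=\bar g_1+G$. On a cell $\Delta$ we have $|g_1-\bar g_1|^2\le h_1\int_\Delta g_1'^2$. Hence $\|F\|_n^2+\|e-F\|_P^2\le C\hat Q(e)$ on $\Omega_n$. It remains to show that

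$$
\|F\|_P^2\le C\big(\|F\|_n^2+T[G]^2/n\big). \tag{A.2}
$$

Let $\tilde G$ be $G$ minus its conditional mean given the cell of $X_1$. Then $F=H+\tilde G$, where $H$ is constant on each cell. Condition on the cells containing the $X_{i1}$, and suppose that their counts are as required in $\Omega_n$. The observations remain independent.

In each cell $\Delta$, form as many disjoint pairs $(i,i')$ of observations as possible. There are at least $n\Pr(X_1\in\Delta)/6$ of them. Apply Lemma 2 to the functionals $G(W_i)-G(W_{i'})$, which equal $F(W_i)-F(W_{i'})$. Here $a(G)\ge\|\tilde G\|_P^2/3$ and $\hat a(G)\le2\|F\|_n^2$, so

$$
\|\tilde G\|_P^2\le12\|F\|_n^2+3T[G]^2/n .
$$

A second application, to the functionals $\tilde G(W_i)$, gives $\|\tilde G\|_n^2\le3\|\tilde G\|_P^2+T[G]^2/n$. Since $\|H\|_P^2\le2\|H\|_n^2\le4\|F\|_n^2+4\|\tilde G\|_n^2$, we obtain (A.2). □

Let $\bar Y_u$ be the mean response over the observations with $U_i=u$. Let $Y_{\max}$ be the maximum of $\|\bar Y_u\|$ over the observed $u\in\mathcal U$.

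**Lemma 4.** *Let $f$ be additive with components bounded by $M$, and put $e=\hat m-f$. On $\Omega_n$,*

$$
\operatorname{osc}(e_0)^2\le C\big\{Y_{\max}^2+M^2+(h_1^{-1}+h_2^{-2})\hat Q(e)\big\}.
$$

*Proof.* We may assume $d_u\ge1$. Fix the continuous components of $\hat m$, and put $r_i=Y_i-\sum_{j=1}^{d_x}K_j\hat m_j(X_{ij})$. By (2.1), the sum $\hat m_0$ of the discrete components is a weighted least squares projection onto the additive maps on $\mathcal U$. The weights are positive by (K2). The values of the map being projected are convex combinations of the means $\bar r_u$ over observed $u$.

For a fixed subspace of a Euclidean space, the weighted least squares projections onto it are bounded uniformly over all positive diagonal weights [14]. Our projection also preserves constants. Therefore

$$
\operatorname{osc}(\hat m_0)\le C\max_{u,u'}\|\bar r_u-\bar r_{u'}\|\le C\Big\{Y_{\max}+M+\sum_{j=1}^{d_x}\operatorname{osc}(g_j)\Big\}.
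$$

For $j\ge2$, (A.1) gives $\operatorname{osc}(g_j)^2\le C\hat Q(e)/h_2^2$.

It remains to treat $g_1$. By (A.1), each cell of $X_1$ contains an observation with $\|g(W_i)\|^2\le C\hat Q(e)/h_1$. The squared oscillation of $g_1$ on each cell obeys the same bound. Thus every value of $g_1$ lies within

$$
r=C\hat Q(e)^{1/2}(h_1^{-1/2}+h_2^{-1})
$$

of one of the points $-g_0(u)-\sum_{j=2}^{d_x}g_j(0)$, $u\in\mathcal U$. The range of $g_1$ is connected and is covered by $|\mathcal U|$ balls of radius $r$. Hence $\operatorname{osc}(g_1)\le2|\mathcal U|r$. □

### A.2. A family of unfavourable designs

For the lower bounds we take real responses and multiply them by a fixed unit vector of $\mathbb H$. Fix a nonzero $C^2$ function $\phi$ on $\mathbb R$, supported in $[1/4,3/4]$, with $|\phi'|\le1$. Put $\theta=\int\phi'^2$.

Let $A\ge16$ be an integer and fix $u^0\in\mathcal U$. A *block* is a set $\prod_{j\le d_x}I_j\times\{u^0\}$, where the $I_j\subset[0,1/2]$ are intervals whose relative bandwidths $t_j=h_j/|I_j|$ satisfy $t_1\le t_j\le A^{-2}$. Within a block we rescale each $I_j$ to $[0,1]$.

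Put $q=\lceil A/t_2\rceil$, $\eta=1/q$ and $D=A^2\eta$. Let $\Delta_k=[k\eta,(k+1)\eta)$ for $0\le k<q$, with indices read modulo $q$. Denote its left and right halves by $\Delta_k^{+1}$ and $\Delta_k^{-1}$. Cut each $\Delta_k$ into $\lceil t_2/t_1\rceil$ *fine intervals* of equal length $\eta_1$. Then

$$
\frac{t_2}{2A}\le\eta\le\frac{t_2}A,\qquad \frac{t_1}{4A}\le\eta_1\le\frac{t_1}A,\qquad \frac{At_2}2\le D\le At_2\le\frac1A. \tag{A.3}
$$

For an index $k$, a sign $\zeta=\pm1$ and a fine interval $J\subset\Delta_{k+\zeta A^2}$, define the *box*

$$
B(k,\zeta,J)=\{x:\ x_2\in\Delta_k^\zeta,\ x_j\in J\text{ for all }j\ne2\}.
$$

There are $2/\eta_1$ disjoint boxes, and each fine interval occurs in exactly two. Let $P^0$ be the uniform law on their union and $P^1$ the uniform law on the whole cube. Both have uniform marginals.

Put $\psi_k=\phi'(k\eta)$ and $\Gamma=\zeta\psi_k$ on $B(k,\zeta,J)$. For $b>0$ define

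$$
m_2(x)=b\,\psi_k\sin(2\pi x/\eta),\qquad x\in\Delta_k .
$$

This function is continuous and vanishes near the ends of $I_2$. We say that a law *contains the block with parameters* $(\omega,\alpha,b)$ if the following hold:

- the block has probability $\omega$;
- given the block, $X$ has law $(1-\alpha)P^0+\alpha P^1$ and $Y=m_2(X_2)$;
- outside the block, no $X_j$ falls in the interior of $I_j$.

Call an observation *regular* if it is drawn from $P^0$, and *stray* if it is drawn from $P^1$. Let $n_0$ be the number of regular observations and $P_n^0$ their empirical law. For $\kappa\ge1$ consider the following events.

- **(E1)** Every box has $P_n^0$-mass between $(1-1/A)\eta_1/2$ and $(1+1/A)\eta_1/2$, and $P_n^0(Y\Gamma)\ge\theta b/2$.
- **(E2)** There are at most $n_0t_2^2$ stray observations.
- **(E3)** $\sum_{i=1}^nY_i^2\le\kappa^2b^2n_0$.

For large $A$ we have $P^0(Y\Gamma)=(2/\pi)b\eta\sum_k\psi_k^2\ge0.6\,\theta b$. The inequalities of Chernoff and Chebyshev then give

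$$
\Pr\big(\text{(E1) fails}\mid n_0\big)\le\frac{16A}{t_1}\exp\Big(-\frac{n_0t_1}{24A^3}\Big)+\frac C{n_0}. \tag{A.4}
$$

**Lemma 5.** *Assume (K1) and $d_x\ge2$. For every $\kappa\ge1$ there is $A=A(\kappa)$ such that (A.4) holds and, on the events (E1)–(E3), every minimizer in (2.1) satisfies*

$$
R_n\ge c\,\frac{\omega\alpha b^2}{A^2t_2^2}.
$$

*Proof.* Put $g_j=K_j\hat m_j$. Comparing $\hat m$ with $f=0$ in (2.1) gives

$$
\sum_{i=1}^n|Y_i-\hat m|_{W_i}^2\le\kappa^2b^2n_0. \tag{A.5}
$$

By (E1) and (A.3), the $j$th marginal of $P_n^0$ gives mass at least $t_j/16$ to each subinterval of length $t_j/4$. Thus (2.2), (A.5) and Lemma 1 yield, in the rescaled coordinates,

$$
P_n^0(K\hat m)^2\le4\kappa^2b^2,\qquad \int_{1/8}^{7/8}\big((\hat m_j-g_j)^2+t_j^2g_j'^2\big)\le C\kappa^2b^2. \tag{A.6}
$$

*Step 1: the fit is correlated with $\Gamma$.* We use the normal equation $\sum_i\langle Y_i-\hat m,G\rangle_{W_i}=0$ for the additive function

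$$
G(z)=\{\phi(z_1)-\phi(z_2)\}/D .
$$

Observations outside the block contribute zero, because $G$ vanishes on the supports of their kernels. Since $|G|\le C/D$, (E2), (A.5) and the Cauchy–Schwarz inequality bound the contribution of the stray observations by $Cn_0\kappa bt_2/D\le Cn_0\kappa b/A$.

For a regular observation in $B(k,\zeta,J)$, the kernel is supported where $z_2=k\eta+O(t_2)$ and $z_1=k\eta+\zeta D+O(t_2)$ modulo one. On $[-1/4,5/4]$, $\phi$ agrees with its periodic extension from $[0,1]$. Taylor's formula therefore gives $|G(z)-\zeta\psi_k|\le C(t_2/D+D)\le C/A$ on this support. Using (A.5) again, we get $|P_n^0\{(Y-K\hat m)\Gamma\}|\le C\kappa b/A$. By (E1),

$$
P_n^0(\Gamma K\hat m)\ge\theta b/2-C\kappa b/A. \tag{A.7}
$$

*Step 2: this forces a large component.* Write the left side of (A.7) as a sum over boxes, and replace the empirical mass of each box by $\eta_1/2$. By (E1) and (A.6), the sum changes by at most $C\kappa b/A$. The discrete components are constant on the block and drop out, since the values $\Gamma_B$ of $\Gamma$ on the boxes sum to zero. Hence

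$$
\sum_{j=1}^{d_x}\Sigma_j\ge\frac{\theta b}2-\frac{C\kappa b}A,\qquad \Sigma_j=\frac{\eta_1}2\sum_B\Gamma_B\,\bar g_{j,B},
$$

where $\bar g_{j,B}$ is the mean of $g_j(X_{ij})$ over the regular observations in $B$. All boxes with $\Gamma_B\ne0$ lie in $[1/8,7/8]^{d_x}$.

In $\Sigma_2$, replace $\bar g_{2,B}$ by $g_2(k\eta)$, with error at most $\int_{\Delta_k}|g_2'|$. The two signs then cancel, so

$$
|\Sigma_2|\le\eta\int_{1/8}^{7/8}|g_2'|\le C\kappa b/A .
$$

For $j\ne2$, replace $\bar g_{j,B}$ by the Lebesgue average of $g_j$ over $J$. This gives

$$
\Big|\Sigma_j-\int g_j\chi\Big|\le\eta_1\int_{1/8}^{7/8}|g_j'|\le C\kappa b/A,\qquad\text{where }\chi=\tfrac12(\psi_{l-A^2}-\psi_{l+A^2})\text{ on }\Delta_l .
$$

The function $\chi$ is supported in $[1/8,7/8]$, has integral zero and satisfies $|\chi|\le CD$. By (A.6), replacing $g_j$ by $\hat m_j$ costs at most another $C\kappa b/A$. Taking $A$ to be a large multiple of $\kappa$, we conclude that

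$$
\sum_{j\ne2}\int\hat m_j\chi\ge\theta b/4,
$$

where the sum is over continuous components. The Cauchy–Schwarz inequality gives $\sum_{j\ne2}\operatorname{Var}_{P^1}(\hat m_j)\ge cb^2/D^2$.

Under $P^1$ the coordinates are independent and $m$ depends only on $x_2$. Hence $R_n\ge\omega\alpha\sum_{j\ne2}\operatorname{Var}_{P^1}(\hat m_j)$, and the lemma follows from $D\le At_2$. □

### A.3. Proofs for Section 3

#### A.3.1. Proof of Proposition 1

Consider the Hilbert space of $n$-tuples of maps $(F_1,\dots,F_n)$ with squared norm $n^{-1}\sum_i|F_i|_{W_i}^2$. Identify $f\in\mathcal S$ with $(f,\dots,f)$, and let $\Pi$ be the orthogonal projection onto the closure of $\mathcal S$. With $\mu=(m(W_i))_i$ and $\boldsymbol\epsilon=(\epsilon_i)_i$,

$$
\hat m-f=\Pi(\mu-f)+\Pi\boldsymbol\epsilon,\qquad \mu-\hat m=(I-\Pi)(\mu-f)-\Pi\boldsymbol\epsilon .
$$

The cross terms have mean zero given the predictors. Both quantities in the proposition are therefore at most $\beta(f)+\mathrm E\|\Pi\boldsymbol\epsilon\|^2$.

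For real responses $y\in\mathbb R^n$, write $n\|\Pi y\|^2=y^\top Sy$, where $0\le S\le I$. Expanding in a basis of $\mathbb H$ gives $\mathrm E\|\Pi\boldsymbol\epsilon\|^2=n^{-1}\mathrm E\sum_iS_{ii}\sigma^2(W_i)$. Since $0\le S_{ii}\le1$, it suffices to prove that $\operatorname{tr}S\le4N$.

Define $B_jf_j=(K_jf_j(W_{ij}))_i\in\mathbb R^n$ on the real $L^2$ space of the measure $\sum_iK_j(z,W_{ij})\,d\nu_j(z)$. Then

$$
\langle f_j,(I-B_j^*B_j)f_j\rangle=\sum_iV_j(f_j;W_{ij}),\qquad \operatorname{tr}(B_jB_j^*)=\int\frac{\sum_iK_j(z,W_{ij})^2}{\sum_iK_j(z,W_{ij})}\,d\nu_j(z)\le N_j,
$$

with $0/0=0$. Let $\mathcal L\subset\mathbb R^n$ be spanned by the eigenvectors of all the $B_jB_j^*$ with eigenvalues above $1/2$. Then $\dim\mathcal L\le2N$.

If $y\perp\mathcal L$, then $B_j^*y$ lies in the spectral subspace of $B_j^*B_j$ for $[0,1/2]$. Hence $\langle y,B_jf_j\rangle^2\le2\|B_j^*y\|^2\sum_iV_j(f_j;W_{ij})$. By (2.2) and the Cauchy–Schwarz inequality,

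$$
y^\top Sy=\sup_{f}\frac{\langle y,\sum_jB_jf_j\rangle^2}{n\hat Q(f)}\le2\sum_j\|B_j^*y\|^2 .
$$

Summing over orthonormal bases of $\mathcal L$ and $\mathcal L^\perp$ gives $\operatorname{tr}S\le2N+2N$. □

#### A.3.2. Proofs of Theorem 1 and Corollary 1

In this proof $|\cdot|_w$ and all fits refer to the kernels $K_j^\tau$, which take values in $[\tau,N_j]$. Write an additive map as $e=y+\sum_je_j$ with $y\in\mathbb H$ and $\int e_j\,d\nu_j=0$. Put $\Lambda^2=\sum_j\int\|e_j\|^2d\nu_j$. For every $w$ we have $|e-y|_w\le N^{1/2}\Lambda$, and $|e|_w^2\ge\tau\Lambda^2$ by (2.2). Hence, for all $w$ and $w'$,

$$
|e|_w\le|e|_{w'}+2N^{1/2}\Lambda\le3n^{1/2}|e|_{w'}. \tag{A.8}
$$

Add an independent observation $(W_{n+1},Y_{n+1})$. Let $\hat m'$ be the fit to all $n+1$ observations, and let $\hat m''$ be the same fit with $Y_{n+1}$ replaced by $m(W_{n+1})$. Put $e=\hat m^\tau-\hat m''$ and $r=m(W_{n+1})-\hat m''$. Subtracting the normal equations of $\hat m^\tau$ and $\hat m''$, both tested against $e$, gives

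$$
\sum_{i=1}^n|e|_{W_i}^2=-\langle r,e\rangle_{W_{n+1}} .
$$

By (A.8) the left side is at least $|e|_{W_{n+1}}^2/9$, so $|e|_{W_{n+1}}\le9|r|_{W_{n+1}}$. Jensen's inequality now gives

$$
\|m(W_{n+1})-\tilde m(W_{n+1})\|\le|r-e|_{W_{n+1}}\le10|r|_{W_{n+1}} .
$$

The difference $\hat m'-\hat m''$ is linear in $\epsilon_{n+1}$, and so has mean zero given the predictors and the other errors. Therefore $\mathrm E|r|_{W_{n+1}}^2\le\mathrm E|m(W_{n+1})-\hat m'|_{W_{n+1}}^2$. By exchangeability and Proposition 1, this is at most $\beta^\tau(f)+v_n$, where $\beta^\tau$ is $\beta$ computed with $K^\tau$.

The kernel $K^\tau(\cdot,w)$ equals $(1-\tau)^dK(\cdot,w)$ plus a nonnegative remainder of mass at most $d\tau$. Thus $\beta^\tau(f)\le\beta(f)+2d\tau(\|m\|_P^2+\sup\|f\|^2)$, which proves the theorem.

For the corollary, Lipschitz maps are dense in the $\mathbb H$-valued $L^2$ space of each marginal law. For an additive $f$ with Lipschitz components, the assumption on the kernels gives

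$$
\limsup_{n\to\infty}\beta(f)\le2\|m-f\|_P^2, \tag{A.9}
$$

and the right side can be made arbitrarily small. □

### A.4. Proofs for Section 4

#### A.4.1. Sufficiency in Theorem 2, Theorem 3(i) and Remark 1

Let $f$ be additive with components bounded by $M$. Since $nh_1\to\infty$, Lemmas 3 and 4 show that, with probability at least $1-CT^{-1/2}-o(1)$,

$$
\|\hat m-f\|_P^2\le CT\Big\{\Big(1+\frac1{nh_2^2}\Big)\hat Q(\hat m-f)+\frac{M^2+Y_{\max}^2}n\Big\}. \tag{A.10}
$$

For a fixed law, $Y_{\max}=O_p(1)$ by the law of large numbers. Given $\delta>0$, choose $f$ with Lipschitz components and $\|m-f\|_P\le\delta$. Suppose that $d_x=1$ or that (4.1) holds. Then Proposition 1, (A.9), (A.10) and Markov's inequality give $R_n\le C'T^2\delta^2$ with probability at least $1-CT^{-1/2}-o(1)$, where $C'$ does not depend on $T$ or $\delta$. Letting $\delta\to0$ and then $T\to\infty$ proves consistency.

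On $\mathcal P_s$ take $f=m$. Then $\beta(m)\le C(h_{d_x}^{2s}+\lambda)$, $v_n\le C/(nh_1)$ and $\mathrm EY_{\max}^2\le C$. Theorem 3(i) follows from (A.10) and Proposition 1.

Lemmas 3 and 4 hold for any values of the responses. Replacing $Y_i$ by $\hat Y_i$ changes $\hat Q(\hat m-f)^{1/2}$ by $O_p(a_n)$, since $\Pi$ is a contraction. It changes $Y_{\max}$ by $O_p(n^{1/2}a_n)$. This proves Remark 1. □

In the next three proofs, the probability not assigned to blocks is spread uniformly over $[1/2,1]^{d_x}\times\mathcal U$. We set $m_2=0$ outside the intervals of the blocks, and $Y=m_2(X_2)$ throughout.

#### A.4.2. Necessity in Theorem 2

Pass to a subsequence along which $nh_2^2\to0$ and the labelling of the predictors is constant. For $l\ge1$, use a block with all $I_j=[2^{-l-1},2^{-l}]$, built for a sample size $n_l$ in this subsequence, with

$$
\omega_l=2^{-l-1},\qquad \alpha_l=\frac1{ln_l},\qquad b_l=\frac1l,\qquad \kappa_l^2=\frac{2l^2}{\omega_l},\qquad A_l=A(\kappa_l).
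$$

The resulting law has a density and uniform continuous marginals, and it satisfies (M). The function $m_2$ is continuous on $[0,1]$, and $|Y|\le1$.

At sample size $n_l$, block $l$ has no stray observation with probability at least $1-1/l$. If $n_0\ge n_l\omega_l/2$, then (E3) holds whatever the other blocks are. By (K3) and (A.4), this inequality and (E1) both hold with probability at least $1-1/l$ once $n_l$ is large.

Lemma 5 then gives $R_{n_l}\ge c_l/(n_lh_2^2)$ with probability at least $1-2/l$, where $c_l>0$ does not depend on $n_l$. Choose $n_l>n_{l-1}$ so large that all $t_j\le A_l^{-2}$ and this bound exceeds $l$. □

#### A.4.3. Proof of Theorem 3(ii)

Use a single block with $I_j=[0,1/2]$, $\kappa=2$, $A=A(2)$ and

$$
\omega=\frac12,\qquad \alpha=\delta\max(h_2^2,1/n),\qquad b=\frac{h_2^s}{4\pi A}.
$$

In the original coordinates, $m_2$ is bounded by $b$ and has Lipschitz constant at most $4\pi Ab/h_2$. The law therefore belongs to $\mathcal P_s$.

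With probability tending to one, $n_0\ge n/4$ and (E1) holds. Then (E3) holds and $n_0t_2^2\ge nh_2^2$. The number of stray observations is an integer with mean $n\alpha/2$. It exceeds $nh_2^2$ with probability at most $n\alpha/\max(1,nh_2^2)=\delta$. Outside these exceptional events, Lemma 5 gives $R_n\ge c\,\alpha h_2^{2s-2}$, which is the asserted bound. □

#### A.4.4. Proof of Theorem 4

For $l\ge1$, put $\kappa_l^2=l2^{l+1}$ and $A_l=A(\kappa_l)$. We choose first a small $t=t(l)\le A_l^{-2}$ and then a sample size $n_l$. Block $l$ has $I_j=[2^{-l-1},\,2^{-l-1}+h_j/t]$, with the bandwidths taken at $n_l$, so that all $t_j$ equal $t$. Its parameters are

$$
\omega_l=\frac{t^{-3/2}}{n_l},\qquad \alpha_l=\frac{t^{3/2}}l,\qquad b_l^2=\frac{2^{-l}}{\omega_l}.
$$

Given $t$, we take $n_l>n_{l-1}$ so large that $\omega_l$ and all $h_j/t$ are at most $2^{-l-1}$. The blocks then fit together, and $\mathrm EY^2\le\sum_l\omega_lb_l^2=1$. Thus (1.1) holds.

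At sample size $n_l$, block $l$ has no stray observation with probability at least $1-1/l$. Also $\sum_iY_i^2\le ln_l$ with probability at least $1-1/l$. The latter implies (E3) when $n_0\ge t^{-3/2}/2$. By Chebyshev's inequality and (A.4), the probability that $n_0\ge t^{-3/2}/2$ and (E1) both hold tends to one as $t\to0$, uniformly in $n_l$.

For $t$ small enough, Lemma 5 therefore gives

$$
R_{n_l}\ge\frac{c\,2^{-l}}{lA_l^2}\,t^{-1/2}\ge l
$$

with probability at least $1-3/l$. □

#### A.4.5. Proofs of Corollaries 2 and 3

For the upper bounds in Corollary 2, apply Theorem 3(i) with $h_j=n^{-\min\{1/2,\,1/(2s+1)\}}$ and $\lambda=O(1/n)$. For $s\le1/2$, the lower bound follows from Theorem 3(ii), since $h^{2s}+h^{2s-2}/n\ge n^{-s}$ for all $h>0$. For $s\ge1/2$, note that $\mathcal P_s$ contains the univariate Hölder model with uniform design and Gaussian errors. In that model no estimator improves on the rate $n^{-2s/(2s+1)}$ [15].

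The first part of Corollary 3 is a special case of Corollary 1. The second follows from Theorem 1 with $f=m$, because the bounds $\beta(m)\le C(h_{d_x}^{2s}+\lambda)$ and $v_n\le4N/n$ do not use (M). □

## References

[1] Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika*, **63**, 413–420.

[2] Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, **2**, 295–317.

[3] Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, **7**, 108–116.

[4] Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Annals of Statistics*, **17**, 453–555.

[5] Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, **8**, 231–239.

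[6] Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[7] Guédon, O., Mendelson, S., Pajor, A. and Tomczak-Jaegermann, N. (2007). Subspaces and orthogonal decompositions generated by bounded orthogonal systems. *Positivity*, **11**, 269–283.

[8] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

[9] Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

[10] Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *Annals of Statistics*, **48**, 2671–2697.

[11] Jeon, J. M., Park, B. U. and Van Keilegom, I. (2021). Additive regression for predictors of various natures and possibly incomplete Hilbertian responses. *Electronic Journal of Statistics*, **15**, 1473–1548.

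[12] Mammen, E., Linton, O. B. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics*, **27**, 1443–1490.

[13] Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[14] Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, **112**, 189–193.

[15] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040–1053.

[16] van de Geer, S. (2014). On the uniform convergence of empirical norms and inner products, with application to causal inference. *Electronic Journal of Statistics*, **8**, 543–574.

[17] Vaškevičius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, **29**, 473–495.
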